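# The Limits of Diversity Regularization in Ensemble Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhou bounded the generalization error of voting in terms of average pairwise diversity, and asked what happens for diversity of higher order. We study how much diversity can contribute when $n$ classifiers are selected from a pool of $N\ge4n$ using $m$ examples. Let $\ell=\ln(N/n)$ and $d=\ell/\theta^2$, where $\theta$ is the margin. We introduce *polarization*, a pairwise statistic measuring how far a large sub-ensemble can depart from the full vote. For empirical margin error at most $\tau$ and polarization at most $r$, the worst-case generalization gap has order
$$\sqrt{\tau\ell/m}+\sqrt{p_0\,d\ln(e/p_0)/m},\qquad p_0=\min\{\tau,\ r/\theta^2\}.$$
The upper and lower bounds match up to constants when $\theta\le1/12$ and $n,\tau,r$ exceed explicit thresholds. Requiring high average diversity does not change this order, as long as the requirement permits margins slightly above $\theta$. Small polarization, in contrast, improves polynomially on the optimal margin bound. For independent voters with a margin, label noise and $n^2\ge Nm$, the margin-dependent term falls to $(d/m)\ln(em/d)$. No statistic of the voters' errors, of any order, improves the resulting bound by more than a factor $O(\ln(em/d)\ln N/\ell)$.

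**Key words:** diversity, ensemble pruning, margin bounds, lower bounds

## 1 Introduction

Ensemble pruning chooses some members of a trained pool by inspecting a validation sample, and then lets them vote. Since the sample guides the choice, the pruned ensemble may look better than it is. Li, Yu and Zhou [16] proposed that diversity restrains this overfitting. They gave a margin bound whose complexity term decreases with average pairwise diversity, and they based the DREP pruning method on it. They ended by asking whether such results extend to higher orders of correlation.

Margin bounds that ignore diversity have since been made optimal [9, 15]. It is therefore natural to ask whether any diversity information can beat them, and by how much. Call the generalization error minus the empirical error at margin $\theta$ the *gap*. Our results for $N\ge4n$ are as follows. The tightness statements assume $\theta\le1/12$, $n\gtrsim\theta^{-2}\ln m$ and $\tau\gtrsim(d/m)\ln m$.

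- **Average diversity does not change the order of the gap.** The worst-case gap is of order $\sqrt{\tau d\ln(e/\tau)/m}$ at every diversity level that permits a root-mean-square margin of $(1+\eta)\theta$, for fixed $\eta>0$ (Corollary 1).
- **Polarization does.** It replaces $\tau$ by $\min\{\tau,r/\theta^2\}$ in the margin-dependent term (Theorem 1). This is optimal up to constants for $r\gtrsim(\ell/m)\ln m+N/n^2$ (Theorem 3).
- **Higher orders add little for independent voters.** We prove a lower bound for every function of the table of correct and incorrect votes (Theorem 2). For noisy independent voters with a margin and $n^2\ge Nm$, polarization attains it up to logarithmic factors (Corollary 2).

For example, take $\tau=1/4$, $\theta=m^{-1/4}$, $n=5m$ and $N=5n$. The optimal margin bound has slack of order $m^{-1/4}$. On independent voters, our bound has slack $O(m^{-1/2}\ln m)$.

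Section 2 reviews earlier work. Section 3 defines polarization and proves the upper bound. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

Margin bounds for voting began with Schapire et al. [18], who approximated a vote by sampling its members. Gao and Zhou [7] refined the dependence on the empirical margin error $\tau$. At constant confidence, Larsen and Schalburg [15] bounded the gap by
$$O\left(\sqrt{\frac{\tau\ln(e/\tau)\ln N}{\theta^2m}}+\frac{\ln(\theta^2m/\ln N)\ln N}{\theta^2m}\right),$$
matching the lower bounds of Grønlund et al. [9, 10]. These results do not involve diversity. Replacing $\ln N$ by $\ln(N/n)$ is a known PAC-Bayesian effect [2, 14].

The usual diversity measures are closely tied to margins, and their usefulness has been questioned [13, 20]. The C-bound [8] and second-order PAC-Bayesian bounds [17] use pairwise statistics, but they control surrogates that can exceed the error of the vote by a constant factor. Higher-order diversity was studied in [4, 21]. The closest work on ensemble-dependent complexity is by Koltchinskii and Panchenko [12], whose bounds improve when the weights are sparse or the members form a few tight clusters. Equally weighted independent voters have neither property.

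Several of our tools are borrowed. Polarization is the resilience parameter of Steinhardt, Charikar and Valiant [19], applied to classifiers, and Lemma 3 is their pigeonhole argument. Our chaining argument is a multi-scale form of the sampling in [18]; PAC-Bayesian chaining appears in [1]. Placing errors on under-sampled points follows [9, 10]. Selecting random voters that happen to fit the sample is the idea of the boosting attack [3].

## 3 Diversity and the Generalization Gap of Voting

### 3.1 Basics and Diversity Measures

A *pool* is a list of $N$ classifiers $h:\mathcal X\to\{-1,+1\}$, with repetitions allowed. It is fixed before the sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from $\mathcal D$. An *ensemble* $H$ is a set of $n$ members of the pool. Throughout, $m,n\ge2$, $N\ge4n$, $\theta\in(0,1]$, and
$$\ell=\ln(N/n),\qquad d=\ell/\theta^2,\qquad s=n^2/(2N).$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences.

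For a nonempty subset $A$ of the pool, $f_A$ is the average of its members and $z_A(x,y)=yf_A(x)$ is its margin. We write $P$ and $P_m$ for expectation under $\mathcal D$ and over $S$, and $\|g\|_S^2=P_mg^2$. Then
$$err(H)=P(z_H\le0),\qquad err_S^\theta(H)=P_m(z_H\le\theta).$$

The diversity $\mathtt{div}(H)$ of [16] is one minus the average of $P_m(hh')$ over pairs of distinct members. Expanding the square gives $\|f_H\|_S^2=1-(1-1/n)\mathtt{div}(H)$. Hence, for $0\le q\le n/(n-1)$,
$$\mathtt{div}(H)\ge q\iff\|f_H\|_S\le\sigma_q:=\sqrt{1/n+(1-1/n)(1-q)}.\tag{1}$$
The bound of [16] depends on diversity only through $\sigma_q$.

Call a subset $A$ of the pool *large* if $|A|\ge s$. A large set satisfies $\ln(N/|A|)\le3\ell$.

**Definition 1.** *The polarization of $H$ on $S$ is*
$$\mathtt{pol}(H)=\max\{\|f_A-f_H\|_S^2:\ A\subseteq H,\ A\text{ large}\}.$$

Polarization is a pairwise statistic. Let $G=(P_m(hh'))_{h,h'\in H}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Then $\|f_A-f_H\|_S^2=\mathbf 1_A^\top\Pi G\Pi\mathbf 1_A/|A|^2$, which gives the computable estimate
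$$\mathtt{pol}(H)\le\lambda_{\max}(\Pi G\Pi)/s.$$
Thus $\mathtt{div}$ reads $G$ in the direction $\mathbf 1$, while $\mathtt{pol}$ reads it on the orthogonal complement. Polarization is small when no large faction disagrees systematically with the rest.

**Definition 2.** *Fix $N,n,m,\theta$. Let $\Gamma(\tau,r,q)$ be the infimum of all $\gamma\ge0$ with the following property. For every pool and distribution, with probability at least $0.99$, every ensemble with*
$$err_S^\theta(H)\le\tau,\qquad\mathtt{pol}(H)\le r,\qquad\mathtt{div}(H)\ge q$$
*satisfies $err(H)\le err_S^\theta(H)+\gamma$.*

The values $r=\infty$ and $q=0$ impose no constraint.

### 3.2 Upper Bound

In this subsection $m\ge d$ and $\delta\in(0,1)$, and we put
$$L=\ln(e/\delta),\qquad\zeta=\big(d\ln(em/d)+L\big)/m.$$
We need three lemmas. The first is a standard PAC-Bayesian inequality (see [5]).

**Lemma 1.** *Fix a finite family of functions $g_\omega$ with values in $[-1,1]$, a prior $\pi$ on the indices, and $\lambda\in(0,1]$. With probability at least $1-\delta'$, every distribution $Q$ on the indices satisfies*
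$$\mathbb E_Q(P-P_m)g_\omega\le\lambda\,\mathbb E_QPg_\omega^2+\frac{\mathrm{KL}(Q\|\pi)+\ln(1/\delta')}{\lambda m}.$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, the variable $\exp(\lambda m(P-P_m)g_\omega-\lambda^2mPg_\omega^2)$ has mean at most $1$. Average over $\pi$, apply Markov's inequality, and use the Donsker–Varadhan formula. □

**Lemma 2.** *Fix $a\in\mathbb R$ and $t\in\{0,1\}$. With probability at least $1-\delta/8$, all large $A,A'$ satisfy*
$$P(z_A-tz_{A'}\le a)\le2P_m(z_A-tz_{A'}\le a+\theta/64)+C\zeta.$$

*Proof.* Let $\beta=\theta/64$ and $k=\lceil32\beta^{-2}\ln(2m/d)\rceil$. Draw $k$ independent pairs $(h,h')$ uniformly from $A\times A'$, and let $g$ be the average of $y(h(x)-th'(x))$ over these pairs. By Hoeffding's inequality, at each example $g$ is within $\beta/2$ of $z_A-tz_{A'}$ except with probability $d/m$. So $Z=\mathbb I[g\le a+\beta/2]$ satisfies
$$\mathbb I[z_A-tz_{A'}\le a]-d/m\le\mathbb EZ\le\mathbb I[z_A-tz_{A'}\le a+\beta]+d/m.$$
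Take the prior that draws all $2k$ classifiers uniformly from the pool. The divergence is at most $6k\ell\le Cd\ln(em/d)$. Lemma 1 with $\lambda=1/2$ gives $\mathbb EPZ\le2\mathbb EP_mZ+C\zeta$, and the claim follows. □

**Lemma 3.** *Every family $\mathcal G$ of ensembles has a subfamily of fewer than $2N/n$ members such that each $H\in\mathcal G$ has a large intersection with one of them.*

*Proof.* Take a maximal subfamily whose pairwise intersections are not large. Maximality gives the intersection property. If the subfamily contained $K=\lceil2N/n\rceil$ members, their union would have more than $Kn-K(K-1)s/2\ge Kn/2\ge N$ elements, which is impossible. □

**Theorem 1.** *Let $m\ge d$, fix $\tau\in[0,1]$ and $r\in[0,\infty]$, and put $p=\min\{1,\ \min\{\tau,r/\theta^2\}+\zeta\}$. For every pool and distribution, with probability at least $1-\delta$, every ensemble with $err_S^\theta(H)\le\tau$ and $\mathtt{pol}(H)\le r$ satisfies*
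$$err(H)\le err_S^\theta(H)+C\sqrt{\frac{\tau(\ell+L)}m}+C\sqrt{\frac{p\,(d\ln(e/p)+L)}m}.$$

*Proof.* If $\zeta\ge1$, then $p=1$ and $(d+L)/m\ge c$, so the claim is trivial. Assume $\zeta<1$, and put
$$\kappa=d\ln(e/p)+L,\qquad\Delta=\sqrt{p\kappa/m}.$$
Since $p\ge\zeta\ge d/m$, we have $\kappa/m\le\zeta\le p$. Hence $\Delta\le p$.

*Step 1: a short list of starting points.* Apply Lemma 2 with $(t,a)=(0,\theta/2)$ and with $(t,a)=(1,-\theta/32)$, using the latter for both orders of the pair. For large $A\subseteq H$, Markov's inequality gives $P_m(|z_A-z_H|\ge\theta/64)\le64^2\mathtt{pol}(H)/\theta^2$. So there is an absolute constant $C_1$ such that, with probability at least $1-\delta/4$, every $H$ in the theorem satisfies
$$P(z_H\le\theta/2)\le C_1(\tau+\zeta),\qquad\max_{A\subseteq H\text{ large}}P(|z_A-z_H|\ge\theta/32)\le C_1(r/\theta^2+\zeta).\tag{2}$$
Let $\mathcal G$ be the family of all ensembles satisfying (2). This family does not depend on $S$.

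We construct a set $\Phi$ of at most $2N/n$ indicator functions, also independent of $S$, such that each $H\in\mathcal G$ has some $\varphi_0\in\Phi$ with
$$P\varphi_0\le C(\tau+\zeta),\qquad P\big(\varphi_0=1,\ z_H>\tfrac{9\theta}{16}\big)+P\big(\varphi_0=0,\ z_H<\tfrac{7\theta}{16}\big)\le Cp.\tag{3}$$
If $\tau<r/\theta^2$, take $\Phi=\{0\}$ and use the first part of (2). Otherwise let $\Phi$ consist of the functions $\mathbb I[z_{H'}\le\theta/2]$, for $H'$ in the subfamily of Lemma 3. Given $H$, choose $H'$ with $H\cap H'$ large. Comparing both ensembles with their intersection through (2) gives $P(|z_H-z_{H'}|\ge\theta/16)\le Cp$, which implies (3).

*Step 2: a chain of corrections.* Fix $H\in\mathcal G$ and its $\varphi_0$. For $j\ge1$ let
$$t_j=\tfrac\theta4(1-2^{-j}),\qquad\epsilon_j=\theta2^{-j-4},\qquad k_j=\big\lceil2\epsilon_j^{-2}\ln(2\cdot64^j/p)\big\rceil\le C8^j\theta^{-2}\ln(e/p).$$
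Let $g_j$ be the average of $yh(x)$ over $k_j$ fresh uniform draws from $H$. Call level $j$ *accurate* at an example if $|g_j-z_H|<\epsilon_j$ there. By Hoeffding's inequality, this fails at any given example with probability at most $p64^{-j}$. Define
$$\varphi_j=\begin{cases}1&\text{if }g_j\le\theta/2-t_j,\\0&\text{if }g_j\ge\theta/2+t_j,\\\varphi_{j-1}&\text{otherwise.}\end{cases}$$

Suppose $j\ge2$, $\varphi_j=1$ and $\varphi_{j-1}=0$. Then
$$g_{j-1}-g_j>t_j-t_{j-1}=\theta2^{-j-2}>\epsilon_j+\epsilon_{j-1},$$
so level $j$ or level $j-1$ is inaccurate. A change in the other direction is symmetric. If $\varphi_1\ne\varphi_0$ and level $1$ is accurate, then one of the two events in the second part of (3) occurs. Therefore, with $\mathbb E$ denoting expectation over the draws,
$$\mathbb EP(\varphi_j-\varphi_{j-1})^2\le Cp\,64^{-j}\qquad(j\ge1).\tag{4}$$

Let $J\ge1$ be the least integer with $p64^{-J}\le\Delta$. Then $64^{J-1}\le p/\Delta$. Where level $J$ is accurate, $\mathbb I[z_H\le0]\le\varphi_J\le\mathbb I[z_H\le\theta]$. Hence
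$$err(H)-err_S^\theta(H)\le(P-P_m)\varphi_0+\sum_{j=1}^J\mathbb E(P-P_m)(\varphi_j-\varphi_{j-1})+2\Delta.\tag{5}$$

*Step 3: summing the chain.* The $j$th increment is determined by $\varphi_0$ and the draws at levels $1,\dots,j$. Use the prior that takes $\varphi_0$ uniformly from $\Phi$ and all draws uniformly from the pool. The divergence is at most
$$\ln(2N/n)+\ell\sum_{i\le j}k_i\le C8^jd\ln(e/p).$$
Apply Lemma 1 with $\delta'=\delta2^{-j-2}$ and $\lambda=16^{j-1}\Delta/p\le1$. By (4), simultaneously for all $H\in\mathcal G$, the $j$th term of the sum in (5) is at most
$$C4^{-j}\Delta+C\frac{8^j\kappa p}{16^j\Delta m}=C(4^{-j}+2^{-j})\Delta.$$
These terms sum to at most $C\Delta$.

Finally, apply Lemma 1 to $\Phi$ with $\delta'=\delta/4$ and $\lambda=\sqrt{(\ell+L)/((\tau+\zeta)m)}\le1$. By (3),
$$(P-P_m)\varphi_0\le C\sqrt{(\tau+\zeta)(\ell+L)/m}\le C\sqrt{\tau(\ell+L)/m}+C\Delta.$$
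The failure probabilities add up to less than $\delta$. □

With $r=\infty$, Theorem 1 has the form of the bound in [15], for equal weights and with $\ell$ in place of $\ln N$. The improvement comes from $r\ll\tau\theta^2$.

## 4 Lower Bounds

### 4.1 Diversity of Any Order

The *table* of an ensemble is the matrix $T_H=(y_ih(x_i))\in\{-1,+1\}^{m\times n}$, with columns in pool order. It determines the margins, $\mathtt{div}$, $\mathtt{pol}$, and the empirical correlations of every order among the members' errors.

**Definition 3.** *A function $B\ge0$ of tables is a certificate if, for every pool of size $N$ and every distribution, with probability at least $0.99$ all ensembles satisfy $err(H)\le B(T_H)$.*

We test certificates on ideally diverse ensembles. Let $\nu$ be a distribution on $[-1,1]$. The *$\nu$-jury* generates a row by drawing $\mu\sim\nu$ and then $n$ independent signs with mean $\mu$. Its table has $m$ independent rows. Its error $err(\nu)$ is the probability that a row has nonpositive sum.

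**Theorem 2.** *Let $B$ be any certificate and let $T$ be the table of the $\nu$-jury.*

*(a) If $\theta\le1/2$ and $n\theta^2\ge C$, then with probability at least $0.96$,*
$$B(T)\ge err(\nu)+c\min\Big\{\nu((0,\theta]),\ \frac{\ell^2}{\theta^2m\ln N}\Big\}.$$

*(b) If $err(\nu)\le1/2$ and $\ell\le m$, then with probability at least $0.9$,*
$$B(T)\ge err(\nu)+\tfrac14\sqrt{err(\nu)\,\ell/m}.$$

*Proof.* In both parts we take $\mathcal X=\{-1,+1\}^N$ and $y=+1$, and the pool consists of the coordinate functions.

(a) We build a pool in which every ensemble is worse than the jury, but some ensemble has the jury's table. Put
$$\varepsilon=\min\{\nu((0,\theta]),\ 10^{-6}\ell^2/(\theta^2m\ln N)\}.$$
To generate an example, draw $\mu\sim\nu$. If $\mu\in(0,\theta]$, *mark* the example with probability $\varepsilon/\nu((0,\theta])$. The $N$ coordinates are then independent, with mean $-\theta$ if the example is marked and mean $\mu$ otherwise.

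A vote of $n$ independent signs with positive mean errs with probability at most $3/4$. With mean $-\theta$ it errs with probability at least $1-e^{-n\theta^2/2}\ge7/8$. So every ensemble has error at least $err(\nu)+\varepsilon/8$.

With probability at least $0.99$, the sample has $K\le100\varepsilon m$ marked examples. Condition on means $\mu_1,\dots,\mu_m$ and marks for which this holds. The $N$ columns are i.i.d. from a product law $Q_0$. Let $Q_1$ be the product law with means $\mu_1,\dots,\mu_m$, and let $w=dQ_1/dQ_0$.

Under $Q_1$, the variable $\ln w$ is a sum of $K$ independent terms. Each lies in $[-3\theta,3\theta]$. Each has mean at most $(2\theta)^2/(1-\theta^2)\le6\theta^2$, because KL divergence is at most $\chi^2$ divergence. Let $M=N/(2n)$, so that $\ln M\ge\ell/2$. Since $6K\theta^2\le\ell/4$, Hoeffding's inequality gives
$$Q_1(w>M)\le\exp\Big(-\frac{\ell^2}{288K\theta^2}\Big)\le N^{-5}\le\frac1{100n}.$$

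Accept each column independently with probability $(w/M)\mathbb I[w\le M]$. The expected number accepted is at least $1.98n$. By Chebyshev's inequality, at least $n$ are accepted with probability at least $0.99$. The accepted columns are i.i.d. from $Q_1$ conditioned on $w\le M$, so the first $n$ are within total variation $0.01$ of $Q_1^{\otimes n}$.

We can therefore couple the sample with a jury table $T$ so that, with probability at least $0.97$, some ensemble has table $T$. If also $B(T)<err(\nu)+\varepsilon/8$, the certificate fails. This inequality thus has probability at most $0.04$.

(b) Write $\tau=err(\nu)$, and assume $\tau>0$. Let $R=\lfloor N/n\rfloor\ge4$, so that $\ell/2\le\ln R\le\ell$. Put $\tau'=\tau+\sqrt{\tau\ln R/(8m)}\le3/4$.

Let $F$ be the law of a jury row. Obtain $F'$ by rescaling $F$ on the error event and on its complement so that the error event has probability $\tau'$. Then
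$$1+\chi^2(F\|F')=1+\frac{(\tau'-\tau)^2}{\tau'(1-\tau')}\le1+\frac{\ln R}{2m}.$$
Let the pool contain $R$ independent blocks of $n$ coordinates, each with law $F'$. Every block is an ensemble with error $\tau'$. If $a$ is the probability that $B<\tau'$ on one block, then $1-(1-a)^R\le0.01$, so $aR\le0.0101$. By Cauchy–Schwarz,
$$\Pr(B(T)<\tau')\le\sqrt{a\,(1+\chi^2(F\|F'))^m}\le\sqrt{a\sqrt R}<0.1.$$
Since $\tau'-\tau\ge\frac14\sqrt{\tau\ell/m}$, the claim follows. □

### 4.2 Pairwise Diversity

We now show that Theorem 1 is tight, even under a constraint on $\mathtt{div}$. For a sufficiently large absolute constant $C$, we assume
$$\theta\le\tfrac1{12},\qquad0<\eta\le1,\qquad n\ge\frac{C\ln m}{\eta^2\theta^2},\qquad\frac{Cd\ln m}m\le\tau\le1.\tag{6}$$
Put $\mu_0=(1+\eta/2)\theta\le1/8$.

**Lemma 4.** *Let $(\xi_{ij})$ be an array of independent centered variables, each confined to an interval of length $2$, with $u$ rows and at most $N$ columns. With probability at least $0.99$, every set $A$ of at least $s$ columns satisfies*
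$$\frac1u\sum_{i=1}^u\Big(\frac1{|A|}\sum_{j\in A}\xi_{ij}\Big)^2\le C\Big(\frac\ell u+\frac1s\Big).$$

*Proof.* For $|A|=a$ and a unit vector $v$, Hoeffding's inequality gives $\Pr(\sum_{i}\sum_{j\in A}v_i\xi_{ij}>t)\le e^{-t^2/(2a)}$. Take
$$t^2=2a\big(u\ln5+a\ln(eN/a)+5a\big).$$
Apply a union bound over a $1/2$-net of the sphere with at most $5^u$ points, and over all $A$. The total failure probability is at most $\sum_{a\ge1}e^{-5a}<0.01$. Otherwise each sum of columns has norm at most $2t$. Now divide $4t^2$ by $ua^2$, and use $a\ge s$ and $\ln(N/a)\le3\ell$. □

Let $\nu_\beta$ put mass $\beta$ on $-\mu_0$ and mass $1-\beta$ on $\mu_0$. The $\nu_\beta$-jury consists of independent voters with label noise $\beta$. Under (6), Hoeffding's inequality gives $|err(\nu_\beta)-\beta|\le m^{-2}$. Together with Lemma 4, applied conditionally on the row means, it also shows that with probability at least $0.98$,
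$$\text{every row average is within less than }\eta\theta/2\text{ of its mean, and }\ \mathtt{pol}\le C(\ell/m+1/s).\tag{7}$$
On this event $\|f_H\|_S\le(1+\eta)\theta$, and $err_S^\theta$ is the fraction of rows with negative mean.

We also use the reverse Chernoff bound of Klein and Young [11]. If $X\sim\mathrm{Bin}(m,w)$, $w\le1/2$, $0<\epsilon\le1/2$ and $\epsilon^2wm\ge3$, then
$$\Pr(X\le(1-\epsilon)wm)\ge e^{-9\epsilon^2wm}.\tag{8}$$

**Theorem 3.** *Assume (6), $\sigma_q\ge(1+\eta)\theta$, and $r\ge C(\ell\ln m/m+1/s)$. With $p_0=\min\{\tau,r/\theta^2\}$,*
$$\Gamma(\tau,r,q)=\Theta\left(\sqrt{\frac{\tau\ell}m}+\sqrt{\frac{p_0\,d\ln(e/p_0)}m}\right),$$
*where the implied constants are absolute.*

*Proof.* The assumptions give $p_0\ge Cd\ln m/m$. For $\delta=0.01$ this implies $\zeta\le p_0$, so the upper bound follows from Theorem 1. We bound $\Gamma$ from below by each of the two terms.

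*The first term.* Let $\gamma>\Gamma(\tau,r,q)$. Define $B$ to be $err_S^\theta+\gamma$ on tables meeting the three constraints of Definition 2, and $1$ on other tables. Then $B$ is a certificate.

Take the $\nu_\beta$-jury with $\beta=\lfloor\tau m/4\rfloor/m\in[\tau/8,\tau/4]$. A binomial variable with integer mean has that mean as a median. So with probability at least $1/2$, at most $\beta m$ rows have negative mean. With positive probability this event, (7) and the conclusion of Theorem 2(b) hold together. The constraints are then met, and
$$\beta+\gamma\ge err(\nu_\beta)+\tfrac14\sqrt{err(\nu_\beta)\ell/m}.$$
Hence $\gamma\ge c\sqrt{\tau\ell/m}$.

*The second term: the instance.* Let
$$k=\lfloor\log_2(N/(2n))\rfloor,\qquad b=\lfloor1/(128\theta^2)\rfloor,\qquad d_0=kb.$$
Then $k,b\ge1$ and $cd\le d_0\le d$. For a small absolute constant $c_0\le e^{-54}$, put
$$u=\lceil d_0/(c_0p_0)\rceil,\qquad\alpha=d_0/u\in[c_0p_0/2,\ c_0p_0],\qquad\lambda=m/u.$$
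The constant $C$ in the assumptions is chosen after $c_0$. We may therefore take $\lambda$ to exceed any fixed multiple of $\ln m$; in particular $u\le m$.

Let $x$ be uniform on $\{1,\dots,u\}$ and let $y=+1$. Draw the pool at random, with all values $h(x)$ independent and of mean $\mu_0$.

*The sample.* By the Chernoff bound, with probability at least $0.99$ no point occurs more than $2\lambda$ times.

Let $\epsilon=\sqrt{\ln(1/\alpha)/(18\lambda)}$, and call a point *light* if it occurs at most $(1-\epsilon)\lambda$ times. We have $54\le\ln(1/\alpha)\le\ln m\le\lambda$. So (8) applies, and each point is light with probability at least $\sqrt\alpha$. The expected number of light points is at least $d_0/\sqrt\alpha\ge1000d_0$. Multinomial counts are negatively associated [6], so the variance of this number is at most its mean. By Chebyshev's inequality, with probability at least $0.99$ there is a set $U$ of $d_0$ light points.

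*The selection.* Split $U$ into $k$ blocks of size $b$. For a block $W$ and a classifier $h$, let
$$X_W=\sum_{x\in W}(h(x)-\mu_0).$$
Its variance is $v\ge3b/4$, and $\mathbb EX_W^4\le2v+3v^2\le6v^2$. By Hölder's inequality,
$$\mathbb E|X_W|\ge v^{3/2}/(6v^2)^{1/2}\ge\sqrt{b/8}\ge4\theta b.$$
Put $t=4\theta b/\mathbb E|X_W|\le1$ and $\psi_W=(\operatorname{sign}X_W-\mathbb E\operatorname{sign}X_W)/2$. Then $|\psi_W|\le1$, $\mathbb E\psi_W=0$ and $\mathbb E\psi_WX_W=\mathbb E|X_W|/2$.

Accept each member of the pool independently with probability $\prod_W(1-t\psi_W)/2$. The overall acceptance probability is $2^{-k}\ge2n/N$. So with probability at least $0.99$, at least $n$ members are accepted. Let $H$ consist of the first $n$, which are i.i.d.

Conditionally on acceptance, $X_W$ has mean $-t\,\mathbb E\psi_WX_W=-2\theta b$. By symmetry, $h(x)$ has conditional mean $\mu_0-2\theta$ on $U$ and $\mu_0$ elsewhere. By Hoeffding's inequality and (6), with probability at least $0.99$,
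$$-\theta<f_H<0\ \text{ on }U,\qquad\theta<f_H<(1+\eta)\theta\ \text{ off }U.\tag{9}$$

*The constraints and the gap.* By (1) and (9), $\mathtt{div}(H)\ge q$. Also $err(H)=\alpha$ and $err_S^\theta(H)\le(1-\epsilon)\alpha\le\tau$.

Since no point occurs more than $2\lambda$ times, $\|g\|_S^2\le2Pg^2$ for every $g$. Apply Lemma 4 to the array $h(x)-\mu_0$ of the whole pool, for both $A$ and $H$. With probability at least $0.99$, for an absolute constant $C_2$,
$$\mathtt{pol}(H)\le C_2(\ell/u+1/s).$$
Here $\ell/u=\ell\alpha/d_0\le c_0p_0\theta^2/c\le c_0r/c$. Taking $c_0$ small and then $C$ large gives $\mathtt{pol}(H)\le r$.

The gap of $H$ is at least
$$\epsilon\alpha=\sqrt{\frac{\alpha d_0\ln(1/\alpha)}{18m}}\ge c\sqrt{\frac{p_0\,d\ln(e/p_0)}m}.$$
All these events hold together with probability at least $0.95$. Hence, for some fixed pool, such an ensemble exists with probability at least $0.95$ over $S$. □

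Taking $r=\infty$ determines the value of average diversity.

**Corollary 1.** *Assume (6). For every $q$ with $\sigma_q\ge(1+\eta)\theta$, including $q=0$,*
$$\Gamma(\tau,\infty,q)=\Theta\Big(\sqrt{\tau d\ln(e/\tau)/m}\Big).$$

We can also compare polarization with all other statistics of the table.

**Corollary 2.** *Assume (6), $\tau\le1/4$ and $n^2\ge Nm$. Let $T$ be the table of the $\nu_\tau$-jury. Some certificate that uses only $err_S^\theta$ and $\mathtt{pol}$ satisfies, with probability at least $0.9$,*
$$B(T)\le err(\nu_\tau)+C\Big(\sqrt{\frac{\tau\ell}m}+\frac dm\ln\frac{em}d\Big).$$
*Every certificate satisfies, with probability at least $0.8$,*
$$B(T)\ge err(\nu_\tau)+c\Big(\sqrt{\frac{\tau\ell}m}+\frac dm\cdot\frac\ell{\ln N}\Big).$$

*Proof.* Here $1/s\le2/m$. By (7) and Chebyshev's inequality, with probability at least $0.97$ we have $\mathtt{pol}\le C\ell/m$ and $err_S^\theta\le\tau+10\sqrt{\tau/m}\le2\tau$. Use the certificate given by Theorem 1 with parameters $2\tau$, $r=C\ell/m$ and $\delta=0.01$, setting it to $1$ when the constraints fail. Then $p\le C\zeta$, and the last term of Theorem 1 is at most $Cp$. This proves the upper bound. The lower bound combines the two parts of Theorem 2, with $\mu_0$ in place of $\theta$. □

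### 4.3 Remarks and Discussions

Corollary 1 shows that, under its assumptions, no formula in $\mathtt{div}$ can improve the diversity-free gap by more than a constant factor. By (9), the hard ensemble meets the diversity constraint on every sample, as the hypothesis in [16] requires. The condition on $\sigma_q$ excludes little when $\tau$ is small. By (1) and Markov's inequality, $err_S^\theta(H)\ge1-\sigma_q^2/\theta^2$, so no ensemble meets the constraints when $\sigma_q<\theta\sqrt{1-\tau}$. We do not treat the window between this value and $(1+\eta)\theta$.

These are statements about worst-case guarantees. They do not contradict the experiments in [16], since favoring diversity may help a greedy search find ensembles with better margins.

The gain from polarization starts well before $n^2\ge Nm$. By (7), the $\nu_\tau$-jury has $p=O(\zeta+N/(n^2\theta^2))$ in Theorem 1. When $N=O(n)$, the bound therefore improves in order as soon as $n\theta^2\tau\to\infty$ and $\zeta=o(\tau)$.

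Some condition on the ensemble size is unavoidable for this measure. Averaging over random subsets of size $\lceil s\rceil$ gives
$$\mathtt{pol}(H)\ge\big(1/\lceil s\rceil-1/n\big)\,\mathtt{div}(H).$$
So the term $1/s$ in Theorem 3 is natural. It also follows that Theorem 1 brings no gain for highly diverse ensembles when $n^2\le2N$.

## 5 Conclusion and Future Work

In the range covered by Theorem 3, the worst-case gap of a pruned ensemble depends on its polarization, and its order is unaffected by average diversity. A suitable pairwise statistic can thus beat the optimal margin bound by a polynomial factor. For large ensembles of noisy independent voters, statistics of higher order can add only logarithmic factors.

Three questions remain. The two bounds in Corollary 2 differ by a factor of at most $O(\ln(em/d)\ln N/\ell)$, and we do not know the exact rate. We also do not know the best certificate for independent voters when $n^2$ is much smaller than $Nm$. Finally, it would be useful to test whether penalizing $\lambda_{\max}(\Pi G\Pi)$ improves greedy pruning in practice.
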